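\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times,fullpage}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{A Tight $\sqrt{k/\log n}$ Error Bound for Polynomial-Time Sparse PCA\\ with Unit-Norm Rows, under Gap-ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fountoulakis, Kundu, Kontopoulou and Drineas studied $k$-sparse PCA on $n\times n$ covariance matrices whose rows have norm at most one. They showed that rounding an exact solution of the $\ell_1$ relaxation gives constant additive error, with $O(k)$ non-zero entries and a norm slightly above one. We determine the error that is possible when the algorithm must be efficient and its output must have norm at most one. Assuming the randomized Gap Exponential Time Hypothesis, every polynomial-time algorithm has worst-case error $\Omega(\sqrt{k/\log n})$ on these matrices, for $\log n\ll k\ll n$. Assuming randomized ETH, allowing $Ck$ non-zero entries for any constant $C$ still leaves error $\sqrt{k}/(\log n)^{1/2+o(1)}$, for $\log^2n\le k\ll n$. The first bound is tight: we give a randomized algorithm that returns a $k$-sparse unit vector with error $\epsilon$ in time $2^{O(k/\epsilon^2)}n^{O(1)}$.
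\end{abstract}

\paragraph{Keywords.} Sparse PCA, additive error, lower bounds, exponential time hypothesis.

\section{Introduction}

Sparse Principal Components Analysis looks for a direction of large variance that involves only a few features of the data. Given a symmetric positive semidefinite (PSD) matrix $A\in\mathbb{R}^{n\times n}$ and an integer $k$, the goal is to attain\footnote{We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_0$ for the number of non-zero entries of $x$. Logarithms are natural.}
\begin{equation}\label{eqn:spca}
\cZ_k(A)=\max\left\{x^TAx:\ \|x\|\le1,\ \|x\|_0\le k\right\}.
\end{equation}
The \emph{error} of a vector $y$ is $\cZ_k(A)-y^TAy$. We call a PSD matrix \emph{admissible} if all its rows have norm at most one.

Fountoulakis, Kundu, Kontopoulou and Drineas~\cite{FKKD} analyzed a two-step method for admissible matrices. It solves the relaxation
\begin{equation}\label{eqn:relax}
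\max\left\{x^TAx:\ \|x\|\le1,\ \|x\|_1\le\sqrt k\right\}
\end{equation}
and then samples and rescales entries of the solution. For $\epsilon\in(0,1]$, the result has at most $200k/\epsilon^2$ non-zero entries in expectation. With constant probability, its norm is at most $1+0.15\epsilon$ and its error is at most $\epsilon$.

The trivial bound on the error is $\sqrt k$, because $x^TAx\le\|x\|_1\|Ax\|_\infty\le\sqrt k$ for feasible $x$. An error independent of $k$ is therefore a strong guarantee. It rests on two concessions: the non-convex problem~(\ref{eqn:relax}) has to be solved globally, and the output may have norm above one. We ask how small the error can be without these concessions, for algorithms of any kind.

\head{Related work.} Dey, Mazumder and Wang~\cite{DMW} showed that~(\ref{eqn:spca}) and~(\ref{eqn:relax}) agree up to a constant factor, and Li and Xia~\cite{LX} proved that~(\ref{eqn:relax}) is NP-hard for symmetric matrices. Chan, Papailiopoulos and Rubinstein~\cite{CPR} proved that~(\ref{eqn:spca}) is NP-hard to approximate within some constant factor, and hard within every constant factor under the Small-Set Expansion hypothesis.

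Several additive guarantees are known. For entries in $[-1,1]$, the scheme of Asteris et al.~\cite{APKD} has error $\eta k$ in time $n^{\mathrm{poly}(1/\eta)}$; see~\cite{CPR}. Chowdhury et al.~\cite{CDWZ} give one algorithm whose error is proportional to the trace of $A$. They give another for admissible matrices, which uses order $k^2/\epsilon^2$ entries and also loses an instance-dependent multiplicative factor. Searching a low-dimensional eigenspace~\cite{PDK} is effective when few eigenvalues are large, and Iakovidis and Pensia~\cite{IP} obtain a fixed-parameter guarantee from connected sets of large correlations. As far as we know, no earlier work proves worst-case error $o(\sqrt k)$ in polynomial time for admissible matrices and $k$-sparse unit outputs, or identifies the optimal error.

\head{Our results: lower bounds.} We use the Exponential Time Hypothesis (ETH) and its gap version (Gap-ETH), both for randomized algorithms; see Section~\ref{sxn:lbprelim}. An algorithm \emph{achieves} a guarantee if, on every admissible $n\times n$ matrix, its output $y$ meets the guarantee with probability at least $3/4$.

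\begin{theorem}\label{thm:lower}
Let $k=k(n)$ and $m=m(n)$ be positive integer functions computable in time $O(n)$, with $k=o(n)$, $m\ge\log n$ and $m(n+1)\le2m(n)$.
\begin{enumerate}
\item Assume Gap-ETH and $m=o(k)$. There is a constant $c>0$, independent of $k$ and $m$, such that no algorithm running in time $2^m$ achieves
\[
\|y\|_0\le(1+c)k,\qquad\|y\|\le1+c,\qquad y^TAy\ge\cZ_k(A)-c\sqrt{k/m}.
\]
\item Assume ETH, fix $C\ge1$ and $\eta>0$, and suppose that $m^{1+\eta}=o(k)$. There is a constant $c=c(C)>0$ such that no algorithm running in time $2^m$ achieves
\[
\|y\|_0\le Ck,\qquad\|y\|\le1+c,\qquad y^TAy\ge\cZ_k(A)-\sqrt{k/m^{1+\eta}}.
\]
\end{enumerate}
\end{theorem}

Taking $m=\Theta(\log n)$ shows that polynomial time improves on the trivial error by a factor of at most $O(\sqrt{\log n})$. This limits every efficient relaxation-and-rounding scheme with normalized output, and so bears on the first open problem of~\cite{FKKD}. The constant $c$ is small, so the theorem does not cover outputs that use the full norm excess $0.15\epsilon$ allowed there.

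\head{Our results: tightness.} Most of our work goes into showing that the first lower bound is exact up to constants, throughout its range.

\begin{theorem}\label{thm:upper}
There is a randomized algorithm that, given an admissible $A$ and integers $k\le n$ and $m\ge1$, runs in time $2^{O(m)}n^{O(1)}$ and achieves $\|y\|_0\le k$, $\|y\|\le1$ and
\begin{equation}\label{eqn:upper}
y^TAy\ge\cZ_k(A)-\sqrt{k/m}.
\end{equation}
\end{theorem}

Thus, under Gap-ETH and for $\log n\ll k\ll n$, the best polynomial-time error is $\Theta(\sqrt{k/\log n})$. The quantity $k/\epsilon^2$, which is the sparsity in~\cite{FKKD}, reappears as the optimal exponent of the running time for error $\epsilon$, when $1\ll\epsilon\ll\sqrt{k/\log n}$.

Our last result needs no hypothesis. It shows that the norm excess in~\cite{FKKD} cannot be removed, even when~(\ref{eqn:relax}) is solved exactly.

\begin{theorem}\label{thm:example}
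Let $s\ge k$ be integers, with $k$ divisible by four. There is an admissible $A$ for which~(\ref{eqn:relax}) has a unique solution $\tilde x$ up to sign, and every $s$-sparse $y$ with $\|y\|\le1$ and support inside that of $\tilde x$ has error at least $k^{3/2}/(64s)$.
\end{theorem}

This covers both normalizations used in the experiments of~\cite{FKKD}. For $s=O(k)$, their worst-case error is $\Omega(\sqrt k)$. The short proof is in the Appendix.

\head{Our algorithm.} Suppose that a near-optimal vector is known to be supported on a set $V$. One can multiply $A_{VV}$ by a Gaussian vector, keep the $k$ largest entries, normalize, and repeat $2^{O(m)}$ times. This gives error $O(\sqrt{k\log(2|V|/k)/m})$, which is no better than trivial when $m=\log n$ and $|V|=n\ge k^2$. The task is therefore to reduce $|V|$ to $O(k)$.

Algorithm~\ref{alg:main} does so by repeatedly halving $\rho=\log(|V|/k)$. In each round, the unknown optimum is cut into weakly interacting pieces. Large pieces are located by guessing, and small pieces are exchanged for substitutes that we can compute. The error of a round and the negative logarithm of its success probability both scale as $\rho^{-1/5}$, so they sum geometrically.

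\begin{algorithm}[t]
\KwIn{An admissible matrix $A$, integers $k$ and $m$.}
\KwOut{A vector $y$ with $\|y\|_0\le k$ and $\|y\|\le1$.}
Choose $V\subseteq\{1,\dots,n\}$ with $\log(|V|/k)\le\log^5m$ by Lemma~\ref{lem:first}\;
\While{$\log(|V|/k)\ge\rho_0$, an absolute constant}{
Replace $V$ by the subset given by Lemma~\ref{lem:shrink}\;
}
Solve~(\ref{eqn:spca}) approximately on $V$ by Lemma~\ref{lem:solver}\;
\caption{One trial; the best of $2^{O(m)}n$ trials is returned}\label{alg:main}
\end{algorithm}

Several ingredients are standard. The lower bound encodes label cover by linear equations, as in~\cite{ABSS} and in hardness proofs for sparse regression~\cite{FKT}, and adds a multiple of the identity, as in~\cite{CPR}. Lemma~\ref{lem:gauss} is the argument behind the dual Sudakov inequality~\cite{LT}; random directions yield a similar $\sqrt{\log n}$ gain for radii of convex bodies~\cite{BGK}. Lemma~\ref{lem:blind} uses Maurey's sampling~\cite{Pis}, a close relative of the rounding in~\cite{FKKD}. We also use the IMS localization formula~\cite{CFKS}, region growing~\cite{LR}, and an exchange argument in the style of sunflower kernels~\cite{Cyg}.

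\section{Proof of Theorem~\ref{thm:lower}}

\subsection{Preliminaries}\label{sxn:lbprelim}

ETH~\cite{IPZ} states that, for some $\gamma_0>0$, no randomized algorithm decides the satisfiability of 3CNF formulas with $N$ clauses in time $O(2^{\gamma_0N})$. Gap-ETH~\cite{Din,MaR} states that, for some $\zeta_0>0$, this remains true for distinguishing satisfiable formulas from those in which every assignment violates a $\zeta_0$ fraction of the clauses. In either problem, we call the formulas that must be rejected \emph{negative}.

A \emph{label cover} instance is a biregular bipartite graph on $h$ vertices, with a map $\pi_e:[q]\to[q]$ for each edge $e=(a,b)$. Labels $i$ for $a$ and $j$ for $b$ satisfy $e$ if $\pi_e(i)=j$. The \emph{value} of the instance is the largest fraction of edges satisfied by one labeling. We use two polynomial-time reductions from 3CNF formulas with $N$ clauses. Both map satisfiable formulas to instances of value one.
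\begin{itemize}
\item[(R1)] For every $\zeta_0>0$ there are $\zeta_1>0$ and a reduction with $q=7$ and $h=O(N)$ that maps negative Gap-ETH formulas to value at most $1-\zeta_1$. This is the clause--variable game of 3SAT-5~\cite{PY,Fei}.
\item[(R2)] For every constant $\sigma>0$ there is a reduction with constant $q$ and $h\le N^{1+o(1)}$ that maps unsatisfiable formulas to value at most $\sigma$~\cite{MoR}; see also~\cite{Mos}.
\end{itemize}
Taking disjoint copies, we may assume that $h\ge N$. Duplicating all vertices of the smaller side equally often, along with their edges, does not change the value. So we may also assume that neither side is more than twice as large as the other. Each vertex then meets a fraction of the edges between $1/h$ and $3/h$.

Suppose that each vertex receives a list of labels, possibly empty. An edge is \emph{missed} if no pair of labels from its two lists satisfies it.

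\begin{lemma}\label{lem:lists}
Let the lists have total size $s$ and miss a fraction $\zeta$ of the edges.
\begin{enumerate}
\item If the value is at most $1-\zeta_1$ and $s\le(1+\zeta_1/6)h$, then $\zeta\ge\zeta_1/14$.
\item If the value is at most $(48C)^{-2}$ and $s\le2Ch$, then $\zeta\ge1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first claim, suppose that $f$ lists are empty. Then $\zeta\ge f/(2h)$, and at most $f+\zeta_1h/6$ lists have two or more labels. Label each vertex from its list when possible. Every violated edge is missed or meets a list with two or more labels. Hence $\zeta_1\le\zeta+3f/h+\zeta_1/2\le7\zeta+\zeta_1/2$.

For the second claim, at most $h/12$ lists are longer than $24C$, and they meet at most a quarter of the edges. Random labels from the lists therefore satisfy a fraction at least $(3/4-\zeta)/(24C)^2$ in expectation.
\end{proof}

\subsection{A matrix with a constant gap}

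\begin{lemma}\label{lem:gap}
Fix a rational $\zeta\in(0,1]$ and let $g=\zeta/(65q(q+1))$. From a label cover instance one can compute, in polynomial time, a matrix $A_0$ of order $qh+1$ with $0\preceq A_0\preceq I$ and the following properties.
\begin{enumerate}
\item If the value is one, then $\cZ_{h+1}(A_0)\ge12/13+g$.
\item If all lists of total size at most $s$ miss at least a $\zeta$ fraction of the edges, then $\cZ_s(A_0)\le12/13$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use one coordinate $z$, and a coordinate $y_{w,i}$ for each vertex $w$ and label $i$. Let $\ell=\lfloor\sqrt h\rfloor$ and, for a uniformly random edge $e=(a,b)$, let
\[
F(z,y)=\E_e\Big[\Big(z-\ell\sum_jy_{b,j}\Big)^2+\ell^2\sum_j\Big(y_{b,j}-\sum_{i:\,\pi_e(i)=j}y_{a,i}\Big)^2\Big].
\]
By Cauchy--Schwarz, the bracket is at most $2z^2+4qh(\|y_a\|^2+\|y_b\|^2)$. Thus $0\le F\le2z^2+12q\|y\|^2$. Let $A_0$ be the matrix of the quadratic form
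\[
\frac1{13q}\Big(12q\,(z^2+\|y\|^2)-F(z,y)+\frac{\zeta z^2}{q+1}\Big).
\]
Then $0\preceq A_0\preceq I$.

Given a satisfying labeling, set $z=1$, set $y_{w,i}=1/\ell$ when $i$ is the label of $w$, and set the other coordinates to zero. Then $F=0$ and $z^2+\|y\|^2\le5$. Normalizing proves the first claim.

For the second claim, read lists off the support of $y$. On a missed edge, the sum over $i$ vanishes whenever $y_{b,j}\ne0$. With $t_j=\ell y_{b,j}$, the bracket is then at least $(z-\sum_jt_j)^2+\sum_jt_j^2\ge z^2/(q+1)$. Hence $F\ge\zeta z^2/(q+1)$.
\end{proof}

\subsection{Enlarging the gap}

Repeating every feature increases the optimum without increasing the row norms.

\begin{lemma}\label{lem:repeat}
Let $0\preceq A_0\preceq I$, let $J_t$ be the $t\times t$ all-ones matrix, and let $A=(A_0\otimes J_t)/\lceil\sqrt t\rceil$. Then $A$ is admissible, and $\cZ_{ts}(A)=\omega\cZ_s(A_0)$ for every integer $s\ge1$, where $\omega=t/\lceil\sqrt t\rceil\ge\sqrt t/2$.
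\end{lemma}

\begin{proof}
The matrix $A$ is PSD, and its squared row norms are at most $t/\lceil\sqrt t\rceil^2\le1$. Vectors of the form $u\otimes\mathbf 1/\sqrt t$ show that $\cZ_{ts}(A)\ge\omega\cZ_s(A_0)$.

Conversely, let $x$ be $ts$-sparse. List its non-zero entries block by block, and deal them cyclically into $t$ groups. Each group receives at most $s$ entries, and at most one from each block. So the groups define $s$-sparse vectors $u_1,\dots,u_t$, indexed by the blocks, with $\sum_l\|u_l\|^2=\|x\|^2$. By convexity,
\[
x^TAx=\frac{(\sum_lu_l)^TA_0(\sum_lu_l)}{\lceil\sqrt t\rceil}\le\omega\sum_lu_l^TA_0u_l\le\omega\cZ_s(A_0)\|x\|^2.\qedhere
\]
\end{proof}

\subsection{Completing the proof}

For part 1, use (R1) and a positive rational $\zeta\le\zeta_1/14$. For part 2, use (R2) with $\sigma=(48C)^{-2}$ and $\zeta=1/2$. Choose $c\le g/9$, and in part 1 also $c\le\zeta_1/12$.

Let $\gamma>0$ be a small constant, and consider a formula with $N$ clauses, where $N$ is large. Let $n$ be the least integer with $m(n+1)>\gamma N$. Then $\gamma N/2<m(n)\le\gamma N$ and $n\le e^{\gamma N}$. Put $t=\lfloor k/(h+1)\rfloor$, which tends to infinity by the assumptions on $k$ and $m$. Form $A$ by Lemmas~\ref{lem:gap} and~\ref{lem:repeat}. Its order is at most $qk\le n$, and we pad it with zeros to order $n$. Run the supposed algorithm on $A$.

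Suppose that the formula is negative. For large $N$ we have $\lceil(1+c)k/t\rceil\le(1+\zeta_1/6)h$ in part 1, and $\lceil Ck/t\rceil\le2Ch$ in part 2. By Lemmas~\ref{lem:lists}--\ref{lem:repeat}, every $y$ of the permitted sparsity and norm satisfies
\[
y^TAy\le(1+c)^2\,\omega\cdot\tfrac{12}{13}\le\omega\left(\tfrac{12}{13}+\tfrac g3\right).
\]

Suppose that the formula is satisfiable. Then $\cZ_k(A)\ge\omega(12/13+g)$. In part 1 we have $h=O(m)$, so $\omega=\Omega(\sqrt{k/m})$ with a constant independent of $c$. In part 2 we have $\omega\ge\sqrt{k/m^{1+o(1)}}$. In both parts the permitted error is at most $\omega g/3$, once $c$ is small and $N$ is large. The output then has value at least $\omega(12/13+2g/3)$.

Evaluating $y^TAy$ distinguishes the two cases in total time $2^{O(\gamma N)}$. For small $\gamma$, this contradicts the hypothesis.\qed

\section{Proof of Theorem~\ref{thm:upper}}

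\subsection{Preliminaries}

Throughout this section $\epsilon=\sqrt{k/m}$. Since we may multiply $m$ by a constant, it suffices to obtain error $O(\epsilon)$ for all sufficiently large $m$. We describe the algorithm in real arithmetic. It uses only matrix inversion, sorting, elementary functions and random sampling, and the estimates leave room for rounding to polynomially many bits.

For a set $V$ of coordinates, let $\cZ(V)=\cZ_k(A_{VV})$, and let $x_V$ be $x$ with the entries outside $V$ set to zero. ``Largest entries'' always refers to absolute values; if there are fewer entries than requested, we take them all. Let $\|f\|_{(h)}$ be the Euclidean norm of the $h$ largest entries of $f$. If $G$ indexes the $\ell k$ largest entries of $f$, then
\begin{equation}\label{eqn:top}
\|f-f_G\|_{(k)}\le\|f\|/\sqrt\ell.
\end{equation}

The algorithm makes random guesses about an optimal vector that it does not know. A step has \emph{cost} $t$ if, given any successful outcome of the earlier steps, it succeeds with probability at least $e^{-t}$. The cost may depend on that earlier outcome. Suppose that the number of steps is bounded and that their costs sum to at most $t$ along every successful run. By backward induction, the whole run then succeeds with probability at least $e^{-t}$. For example, guessing an integer between $1$ and $m^2$ costs $2\log m$, and guessing whether to continue a loop costs $\log2$.

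\begin{lemma}\label{lem:gauss}
Let $M$ have at most $n'$ rows, each of norm at most $\sigma$. Let $1\le h\le n'$, $\|z\|\le1$ and $\xi\sim N(0,I/b)$. With probability at least $e^{-b/2}/2$,
\[
\|M\xi-Mz\|_{(h)}\le3\sigma\sqrt{h\log(2n'/h)/b}.
\]
\end{lemma}

\begin{proof}
Pad $M$ with zero rows until it has $n'$ rows. Put $f=M\xi$ and $s^2=\sigma^2/b$, so that $\E\exp(f_j^2/4s^2)\le\sqrt2$. By Jensen's and Markov's inequalities, with probability at least $1/2$,
\[
\exp\Big(\frac{\|f\|_{(h)}^2}{4s^2h}\Big)\le\frac1h\sum_j\exp\Big(\frac{f_j^2}{4s^2}\Big)\le\frac{2\sqrt2\,n'}h.
\]
So the symmetric set $K=\{u:\|Mu\|_{(h)}\le3s\sqrt{h\log(2n'/h)}\}$ has probability at least $1/2$. Finally,
\[
\Pr[\xi-z\in K]=e^{-b\|z\|^2/2}\,\E\left[1_K(\xi)\cosh(b\,\xi^Tz)\right]\ge e^{-b/2}/2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:solver}
Let $B$ be admissible of order at most $\min(n,n')$. Let $1\le h\le n'$, $\nu>0$ and $\beta,\beta'\ge0$, and let $c$ be a vector. In time $e^{m/2}n^{O(1)}$, with probability at least $1-1/(2n)$, one can maximize
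\[
\Phi(y)=y^TBy+2c^Ty-\beta\|y\|^2-\beta'\|y\|_0
\]
over $\{\|y\|_0\le h,\ \|y\|^2\le\nu\}$ to within an additive $12\nu\sqrt{h\log(2n'/h)/m}$.
\end{lemma}

\begin{proof}
Let $z$ be a maximizer. Draw $\xi\sim N(0,I/m)$ and put $f=\sqrt\nu B\xi$. Let $y$ be the feasible maximizer of the function obtained from $\Phi$ by replacing $y^TBy$ with $2f^Ty$. To find it, for each $i\le h$ keep the $i$ largest entries of $f+c$ and optimize the length. Since $y^TBy\ge z^TBz+2(y-z)^TBz$, the choice of $y$ gives
\[
\Phi(y)-\Phi(z)\ge2(y-z)^T(Bz-f)\ge-4\sqrt\nu\,\|f-Bz\|_{(h)}.
\]
Apply Lemma~\ref{lem:gauss} to $z/\sqrt\nu$, repeat $\lceil2e^{m/2}\log(2n)\rceil$ times, and keep the best $y$.
\end{proof}

The next lemma lets us round a vector without knowing it. Let $z\in\mathbb{R}^V$ satisfy $\|z\|\le1$ and $\|z\|_1\le\alpha$. Consider
\[
v=\frac\alpha r\sum_{l=1}^r\sigma_le_{j_l},
\]
where the pairs $(j_l,\sigma_l)\in V\times\{-1,0,1\}$ are independent. In an \emph{informed} sample, a pair equals $(j,\sgn z_j)$ with probability $|z_j|/\alpha$, and otherwise equals $(j,0)$ with $j$ uniform. In a \emph{blind} sample, the pairs are uniform. The algorithm draws only blind samples, and it does not need $\alpha$ when it uses only the direction of $v$.

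\begin{lemma}\label{lem:blind}
An informed sample satisfies $\E v=z$ and, for every PSD matrix $M$,
\begin{equation}\label{eqn:var}
\E\,(v-z)^TM(v-z)\le\frac\alpha r\sum_j|z_j|M_{jj}.
\end{equation}
An event of probability at least $1/2$ for an informed sample has probability at least $\frac14(3|V|/\alpha^2+3)^{-2r}$ for a blind sample.
\end{lemma}

\begin{proof}
An informed sample is the average of $r$ independent vectors $X$ with $\E X=z$ and $\E X^TMX=\alpha\sum_j|z_j|M_{jj}$. This gives~(\ref{eqn:var}).

Let $q$ be the law of an informed pair. By Jensen's inequality, its relative entropy with respect to the uniform law is at most $\log(3|V|\sum q^2)\le K$, where $K=\log(3|V|/\alpha^2+3)$. If an event has informed probability $P\ge1/2$ and blind probability $P'$, the data processing inequality gives $rK\ge P\log(1/P')-\log2$.
\end{proof}

\subsection{A first bound for $|V|$}

\begin{lemma}\label{lem:first}
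In time polynomial in $n$ and $m$, and at cost $\log n+O(m)$, one can find a set $V$ with $\log(|V|/k)\le\log^5m$ and $\cZ(V)\ge\cZ_k(A)-O(\epsilon)$.
\end{lemma}

\begin{proof}
Let $x$ be an optimal unit vector, with support $S$ and value $\lambda$. Then $x$ is a top eigenvector of $A_{SS}$. We may assume that $\Gamma=\lambda/\epsilon$ is at least one, since otherwise any set of $k$ coordinates will do. Note that $\Gamma\le\sqrt m$.

Guess $i$ with $|x_i|\ge1/\sqrt k$, so that $|(Ax)_i|\ge1/\sqrt m$. Let $U_0$ index the $4mk$ largest entries of row $i$. By~(\ref{eqn:top}), $\|x_{U_0}\|\ge1/(2\sqrt m)$. Guess $T=\lceil\sqrt\Gamma\log m\rceil$, and for $t<T$ define
\[
U_{t+1}=U_t\cup\{j:\|A_{jU_t}\|>m^{-2}\}.
\]
Since $\sum_j\|A_{jU_t}\|^2\le|U_t|$, we have $|U_{t+1}|\le(1+m^4)|U_t|$. Hence $\log(|U_T|/k)=O(\sqrt\Gamma\log^2m)$.

Let the level $t(j)$ be the least $t$ with $j\in U_t$, or $T+1$ if there is none. Put $\gamma=\Gamma^{-1/2}$, $\chi_j=e^{-\gamma t(j)}$ and $y_j=\chi_j x_j$. Then $\|y\|^2\ge1/(4m)$. On vectors supported in $S$, the form $\psi(u)=\lambda\|u\|^2-u^TAu$ satisfies $0\le\psi(u)\le\lambda\|u\|^2$. The eigenvector equation gives the IMS formula
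\[
\psi(y)=\frac12\sum_{j,l}A_{jl}x_jx_l(\chi_j-\chi_l)^2.
\]
Let $y^{(t)}$ be the part of $y$ at level $t$. Pairs in adjacent levels contribute
\[
2(\cosh\gamma-1)\sum_t(y^{(t)})^TAy^{(t+1)}\le2\gamma^2\lambda\|y\|^2=2\epsilon\|y\|^2.
\]
A coordinate $j$ at level $t\ge2$ has $\|A_{jU_{t-2}}\|\le m^{-2}$. So the other pairs contribute at most $\|x\|_1m^{-2}\le\epsilon m^{-3/2}\le\epsilon\|y\|^2$.

Now $y'=y_{U_T}$ satisfies $\|y-y'\|\le1/m\le\|y'\|$. Therefore
\[
\psi(y')\le2\psi(y)+2\lambda/m^2\le8\epsilon\|y\|^2\le16\epsilon\|y'\|^2,
\]
and $\cZ(U_T)\ge\lambda-16\epsilon$. Guess whether $\Gamma\le\log^4m$. If so, take $V=U_T$.

Otherwise, let $z$ be an optimal unit vector on $U_T$, with value $\lambda'\in[\lambda/2,\lambda]$. Draw a blind sample $v$ on $U_T$ with $\alpha=\sqrt k$ and a guessed $r=\lceil m/\Gamma\rceil$. Use Lemma~\ref{lem:blind} with $M=A^2$, and Markov's inequality. At cost $O(r\sqrt\Gamma\log^2m)=O(m)$, we get $\|A(v-z)\|\le\epsilon\sqrt{2\Gamma}$.

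Let $V$ index the $mk$ largest entries of $Av$. Since $\|Av\|\le\|v\|_1\le\sqrt k$, eqn.~(\ref{eqn:top}) and the eigenvector equation for $z$ give
\[
\lambda'\|z-z_V\|\le\epsilon\sqrt{2\Gamma}+\epsilon.
\]
Thus $\|z-z_V\|^2=O(1/\Gamma)$. The eigenvector equation also gives $\lambda'\|z_V\|^2-z_V^TAz_V\le\lambda'\|z-z_V\|^2=O(\epsilon)$. Hence $\cZ(V)\ge\lambda'-O(\epsilon)$.
\end{proof}

\subsection{Shrinking $V$: three tools}

The following lemma is the main step.

\begin{lemma}\label{lem:shrink}
There is an absolute constant $\rho_0$ such that the following holds. Let $|V|=ke^\rho$ with $\rho_0\le\rho\le\log^5m$, and let $\delta=\rho^{-1/5}$. In time $2^{O(m)}n^{O(1)}$ and at cost $O(\delta m)$, one can find $U\subseteq V$ with $|U|\le ke^{\rho/2}$ and $\cZ(U)\ge\cZ(V)-31\delta\epsilon$.
\end{lemma}

We prove it in this subsection and the next. All estimates assume that $\rho_0$ is large. Since $m\ge\exp(\rho^{1/5})$, every fixed power of $\rho\log m$ is much smaller than $\sqrt m$. Set
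\[
\Lambda=\rho^2,\quad\Delta=\rho^{3/5},\quad\nu=\rho^{-6},\quad p=\rho^{-8},\quad\tau=\rho^{-9},\quad Q=\lceil\rho^{26}\rceil.
\]
Replace $A$ by $A_{VV}$, which is admissible, and split it as $A=B+D$, where
\[
B=\Lambda\epsilon A(A+\Lambda\epsilon I)^{-1},\qquad D=A^2(A+\Lambda\epsilon I)^{-1}.
\]
Both matrices are PSD, and $\|B\|\le\Lambda\epsilon$. Since $B^2\preceq A^2$, the matrix $B$ is admissible. Since $D\preceq A^2/(\Lambda\epsilon)$, we have $D_{jj}\le1/(\Lambda\epsilon)$.

Fix an optimal unit vector $x$ on $V$, with support $S$ and value $\lambda$. For $L\subseteq S$, define its \emph{mass} and \emph{energy} by
\[
\mu(L)=\|x_L\|^2+|L|/k,\qquad\cE(L)=x_L^TBx_L.
\]
Then $\mu(S)\le2$ and $\|x_L\|_1\le\sqrt k\,\mu(L)/2$. Our first tool locates part of a set with non-negligible energy.

\begin{lemma}\label{lem:capture}
Let $L\subseteq S$ and $\rho^{-12}\le\kappa\le\cE(L)/(16\Lambda\epsilon)$. At cost $O(\rho\kappa k\mu(L)^2/\cE(L)^2)$, one can find a set $G$ of size $\lceil\rho^{13}\rceil k$ with $\|x_{L\cap G}\|^2\ge\kappa$.
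\end{lemma}

\begin{proof}
Write $z=x_L$, $\mu=\mu(L)$ and $\cE=\cE(L)$. From $\cE\le\Lambda\epsilon\mu$ we get $\mu\ge16\kappa$. Put $\alpha=\sqrt k\mu/2$ and $r=\lceil16\kappa k\mu^2/\cE^2\rceil$. Then $\kappa m/\Lambda^2\le r\le m^2$. Guess $r$, draw a blind sample $v$, and let $G$ index the $\lceil\rho^{13}\rceil k$ largest entries of $Bv$.

For an informed sample,~(\ref{eqn:var}) gives $\E\|B(v-z)\|^2\le\alpha^2/r\le\cE^2/(64\kappa)$. Using $\|Bz\|_\infty\le1$ and $\|Bz\|\le\Lambda\epsilon$, it also gives
\[
\E\,(z^TBv-\cE)^2\le\frac\alpha r\sum_j|z_j|(Bz)_j^2\le\frac{\sqrt k\Lambda\epsilon}r\le\frac{\Lambda\cE^2}{\kappa^3\sqrt m}\le\frac{\cE^2}{64}.
\]
Moreover, $\|Bz\|^2\le\Lambda\epsilon\cE\le\cE^2/(16\kappa)$. By Markov's inequality, with probability at least $1/2$,
\[
\|Bv\|\le\cE/(2\sqrt\kappa)\qquad\text{and}\qquad z^TBv\ge3\cE/4.
\]
By Lemma~\ref{lem:blind}, a blind sample has these properties at cost $O(\rho r)$. Eqn.~(\ref{eqn:top}) then gives $|(z-z_G)^TBv|\le\cE/4$. Hence $\|z_G\|\,\|Bv\|\ge\cE/2$, and the claim follows.
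\end{proof}

The second tool enlarges a set until a vector supported in it has little effect outside.

\begin{lemma}\label{lem:grow}
Let $W\subseteq V$ be known, and let $z$ be an unknown vector supported in $W$ with $\|z\|\le1$. At cost $\tau m$, one can find $W^+\supseteq W$ with $|W^+|\le\rho^{37}\max(|W|,k)$ and $\|(Bz)_{V\setminus W^+}\|_{(k)}\le\tau\epsilon$.
\end{lemma}

\begin{proof}
Let $F=\{j\in V:\|B_{jW}\|\le\tau^2\}$. Admissibility gives $|V\setminus F|\le\tau^{-4}|W|$. Apply Lemma~\ref{lem:gauss} to $B_{FW}$ with $b=\tau m$. At cost $\tau m$, it gives a vector $f$ on $F$ with
\[
\|f-(Bz)_F\|_{(k)}\le3\tau^{3/2}\epsilon\sqrt{\rho+\log2}\le\tau\epsilon/3.
\]
Let $G$ index the $\ell k$ largest entries of $f$, where $\ell=\lceil\tau^{-3}\rceil$. Put $W^+=W\cup(V\setminus F)\cup G$. If $G=F$, we are done.

Otherwise, split $G$ into $\ell$ blocks of size $k$. On one block, $Bz$ has norm at most $\Lambda\epsilon/\sqrt\ell\le\tau\epsilon/3$, so $f$ has norm at most $2\tau\epsilon/3$ there. By the choice of $G$, the same bound holds for $f$ on any $k$ coordinates of $F\setminus G$. So $Bz$ has norm at most $\tau\epsilon$ on them.
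\end{proof}

Call $L\subseteq S$ \emph{light} if $\cE(L)\le(\Delta\mu(L)+\tau)\epsilon$. For $P\subseteq R\subseteq S$, call $P$ \emph{isolated in $R$} if
\[
|x_P^TBx_J|\le\delta\epsilon\,(\mu(P)+p)\qquad\text{for all }J\subseteq R\setminus P.
\]
The third tool produces isolated sets.

\begin{lemma}\label{lem:region}
Let $W_0\subseteq V$ be known, let $R\subseteq S$, and suppose that all subsets of $R\setminus W_0$ are light. At cost $pm$, one can find $W\supseteq W_0$ with $|W|\le e^{\rho/4}\max(|W_0|,k)$ such that some $P$ with $R\cap W_0\subseteq P\subseteq R\cap W$ is isolated in $R$.
\end{lemma}

\begin{proof}
Let $T=\lceil\rho^{0.9}\rceil$. For $t<2T$, obtain $W_{t+1}$ from $W_t$ by Lemma~\ref{lem:grow}, with $z=x_{P_t}$ and $P_t=R\cap W_t$. Put $W=W_{2T}$ and $P_{2T}=R\cap W$. The cost is $2T\tau m\le pm$, and the size grows by a factor of at most $\rho^{74T}\le e^{\rho/4}$.

The numbers $\mu(P_t)+p$ lie in $[p,3]$. So for some odd $t$ we have $\mu(P_{t+1})+p\le(3/p)^{1/T}(\mu(P_{t-1})+p)$. This implies
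\[
\mu(P_{t+1}\setminus P_{t-1})\le\rho^{-0.85}(\mu(P_t)+p).
\]
Take $P=P_t$ and $L=P_t\setminus P_{t-1}$. Given $J\subseteq R\setminus P$, put $J'=J\cap P_{t+1}$ and write
\[
x_P^TBx_J=x_{P_t}^TBx_{J\setminus J'}+x_{P_{t-1}}^TBx_{J'}+x_L^TBx_{J'}.
\]
By Lemma~\ref{lem:grow}, each of the first two terms is at most $\tau\epsilon$ in absolute value. The sets $L$ and $J'$ are light, so the third is at most
\[
\tfrac12(\cE(L)+\cE(J'))\le(\Delta\mu(P_{t+1}\setminus P_{t-1})+\tau)\epsilon
\]
in absolute value. The total is at most $(3/\rho+\rho^{-1/4})\epsilon(\mu(P)+p)\le\delta\epsilon(\mu(P)+p)$.
\end{proof}

\subsection{Shrinking $V$: proof of Lemma~\ref{lem:shrink}}

We may assume that $\lambda>31\delta\epsilon$. The algorithm builds $U$ in Steps 1--4. Steps 5 and 6 belong only to the analysis; they exhibit a good vector supported in $U$.

\head{Step 1: linearizing $D$.} Guess the multiple $\beta$ of $\delta\epsilon$ with $\lambda-30\delta\epsilon<\beta\le\lambda-29\delta\epsilon$; there are at most $m$ candidates. Draw a blind sample $v$ with $\alpha=\sqrt k$ and $r=\lceil\delta m/\rho\rceil$. By Lemma~\ref{lem:blind}, at cost $O(\delta m)$ we have
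\begin{equation}\label{eqn:lin}
(x-v)^TD(x-v)\le2k/(r\Lambda\epsilon)\le\delta\epsilon.
\end{equation}
Let $c=Dv$, let $H$ index its $(Q+1)k$ largest entries, and let $\theta=\min_{j\in H}|c_j|$. Define
\[
\phi_j(t)=2c_jt-\beta t^2-\frac{\theta^2}\beta1_{t\ne0},\qquad\Phi(y)=y^TBy+\sum_j\phi_j(y_j).
\]
Since $2c_jt-\beta t^2\le c_j^2/\beta$, we have
\begin{equation}\label{eqn:neg}
\phi_j(t)\le0=\phi_j(0)\qquad\text{for all $t$ and all }j\notin H.
\end{equation}
Expanding the definitions gives, for every $y$,
\begin{equation}\label{eqn:id}
y^TAy-\beta\|y\|^2=\Phi(y)+\frac{\theta^2}\beta\|y\|_0-v^TDv+(y-v)^TD(y-v).
\end{equation}

\head{Step 2: computing substitutes.} A \emph{type} is an integer $h\le\nu k$ of the form $\lceil(1+\rho^{-5})^i\rceil$ with $i\ge0$. For each type $h$, call Lemma~\ref{lem:solver} $Q$ times to maximize $\Phi$ over $\{\|y\|_0\le h,\ \|y\|^2\le\nu\}$. Restrict each call to the coordinates outside $H$ and outside the supports of all earlier outputs. We call the outputs \emph{substitutes}.

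The types sum to at most $4\rho^5\nu k\le k$. So the substitutes occupy at most $Qk$ coordinates, and there are at most $Qk\le n$ calls. With probability at least $1/2$, every call is therefore accurate to within
\[
12\nu\sqrt{\nu k\log(2e^\rho/\nu)/m}\le17\rho^{-8.5}\epsilon\le\delta p\epsilon.
\]
Initialize $U$ as the union of $H$ and the supports of the substitutes.

\head{Step 3: making the remainder light.} While some $L\subseteq S\setminus U$ is not light, apply Lemma~\ref{lem:capture} with $\kappa=\cE(L)/(16\Lambda\epsilon)\ge\rho^{-12}$, and add $G$ to $U$. Here and in Step 4, the algorithm guesses when to stop.

As $\cE(L)>\Delta\epsilon\mu(L)$, a round costs $O(\rho\kappa m/\Delta^2)=O(\kappa\delta m)$. It increases $\|x_U\|^2$ by at least $\kappa$. So there are at most $\rho^{12}$ rounds, of total cost $O(\delta m)$, and afterwards $|U|\le\rho^{27}k$.

\head{Step 4: cutting $S$ into pieces.} Apply Lemma~\ref{lem:region} with $R=S$ and $W_0=U$, and replace $U$ by $W$. Declare the resulting set $P$ a \emph{kept piece}, and remove it from $R$. From now on, all subsets of $R$ are light, and $R$ avoids $H$ and the supports of the substitutes. Repeat the following while $\cE(R)>\delta\epsilon$.
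\begin{itemize}
\item If some $P$ with $p\le\mu(P)\le\nu$ is isolated in $R$, declare it a \emph{small piece} and remove it from $R$. This requires no action by the algorithm.
\item Otherwise, apply Lemma~\ref{lem:capture} with $L=R$ and $\kappa=p$, and then Lemma~\ref{lem:region} with $W_0=G$. Add $W$ to $U$. Declare the resulting set $P$ a kept piece, and remove it from $R$.
\end{itemize}
In the second case $P$ is isolated and $\mu(P)\ge p$. Since the first case did not apply, $\mu(P)>\nu$. So the second case occurs at most $2/\nu$ times. Each occurrence costs $O(\rho pm/\delta^2)$, for a total of $O(\rho^{-3/5}m)$. In the end,
\[
|U|\le(1+2/\nu)\rho^{27}e^{\rho/4}k\le e^{\rho/2}k.
\]

The numbers $\mu(P)+p$ sum to at most $5$ over all pieces. Each piece was isolated when it was removed, and the final $R$ has energy at most $\delta\epsilon$. Writing $K\subseteq U$ for the union of the kept pieces, we get
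\[
\cE(S)\le\sum_P\cE(P)+11\delta\epsilon,\qquad\cE(K)\ge\sum_{P\text{ kept}}\cE(P)-10\delta\epsilon.
\]
Applying~(\ref{eqn:neg}) on the final $R$ yields
\begin{equation}\label{eqn:split}
\Phi(x)\le\Phi(x_K)+\sum_{P\text{ small}}\Phi(x_P)+21\delta\epsilon.
\end{equation}

\head{Step 5: exchanging the small pieces.} For a small piece $P$, choose a type $h$ with $|P|/(1+\rho^{-5})\le h\le|P|$. Keep only the $h$ largest entries of $x_P$. This deletes squared norm at most $\rho^{-5}\|x_P\|^2$. By~(\ref{eqn:neg}), it lowers $\Phi$ by at most $2\Lambda\epsilon\rho^{-5/2}\|x_P\|^2\le\delta\epsilon\mu(P)$. The resulting vector was feasible in all $Q$ calls of type $h$. So \emph{every} substitute $y$ of that type satisfies
\begin{equation}\label{eqn:sub}
\Phi(y)\ge\Phi(x_P)-\delta\epsilon(\mu(P)+p).
\end{equation}

Starting from $w=x_K$, we insert one substitute for each small piece by overwriting entries of $w$. There are at most $2/p$ small pieces, so $\|w\|^2\le1+2\nu/p\le3\rho^2$ throughout. The $Q$ substitutes of the required type have disjoint supports. Hence one of them, say $y$ with support $J$, satisfies
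\[
\|w_J\|^2+\frac{\|(Bw)_J\|^2}{(\Lambda\epsilon)^2}\le\frac{2\|w\|^2}Q\le6\rho^{-24}.
\]
Replace $w$ by $w+d$, where $d=y-w_J$ has norm at most one. The quadratic part of $\Phi$ changes by
\[
2d^TBw+d^TBd\ge y^TBy-2\|(Bw)_J\|-2\Lambda\epsilon\|w_J\|\ge y^TBy-\delta p\epsilon.
\]
Since $J$ avoids $H$, eqn.~(\ref{eqn:neg}) gives $\Phi(w+d)\ge\Phi(w)+\Phi(y)-\delta p\epsilon$.

The final $w$ is supported in $U$. It is $k$-sparse, since each substitute has no more non-zero entries than the piece it replaces. By~(\ref{eqn:split}) and~(\ref{eqn:sub}), it satisfies $\Phi(w)\ge\Phi(x)-27\delta\epsilon$.

\head{Step 6: filling the support.} The coordinates of $H$ unused by $w$ contain $Q$ disjoint sets of size $k-\|w\|_0$. One of them, say $J$, has $\|(Bw)_J\|\le\Lambda\epsilon\|w\|/\sqrt Q\le\delta\epsilon\|w\|$. Put $u_j=\sgn(c_j)\theta/\beta$ for $j\in J$ and $u_j=0$ elsewhere, and let $\bar w=w+u$. Then $\phi_j(u_j)\ge0$, so
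\[
\Phi(\bar w)\ge\Phi(w)-2\delta\epsilon\|u\|\|w\|\ge\Phi(w)-\delta\epsilon\|\bar w\|^2.
\]
Also, $\bar w$ is $k$-sparse, is supported in $U$, and satisfies $\theta^2\|\bar w\|_0=\theta^2k\ge\theta^2\|x\|_0$. Apply~(\ref{eqn:id}) to both $\bar w$ and $x$, and use~(\ref{eqn:lin}):
\[
\bar w^TA\bar w-(\beta-\delta\epsilon)\|\bar w\|^2\ge(\lambda-\beta)-\delta\epsilon-27\delta\epsilon>0.
\]
Thus $\bar w\ne0$, and normalizing it gives $\cZ(U)>\beta-\delta\epsilon\ge\lambda-31\delta\epsilon$.\qed

\subsection{Proving eqn.~(\ref{eqn:upper})}

Consider one trial of Algorithm~\ref{alg:main}. We abort it if a set or a loop exceeds the bounds above, so it takes time $2^{O(m)}n^{O(1)}$. Each application of Lemma~\ref{lem:shrink} at least halves $\rho$, and it is applied only when $\rho\ge\rho_0$. The values of $\delta$ therefore sum to at most $\rho_0^{-1/5}/(1-2^{-1/5})=O(1)$.

Together with Lemma~\ref{lem:first}, this gives $|V|\le ke^{\rho_0}$ and $\cZ(V)\ge\cZ_k(A)-O(\epsilon)$, at total cost $\log n+O(m)$. Now apply Lemma~\ref{lem:solver} with $\Phi(y)=y^TA_{VV}y$, $h=k$, $\nu=1$ and $n'=\lceil ke^{\rho_0}\rceil$. It finds a feasible vector of value at least $\cZ(V)-O(\epsilon)$. The best of $2^{O(m)}n$ independent trials thus has error $O(\epsilon)$ with probability at least $3/4$.\qed

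\section{Open problems}

Theorem~\ref{thm:lower} allows only a small excess in the norm. We do not know whether a lower bound of the same strength holds with the sparsity and the full norm excess of~\cite{FKKD}. We also do not know whether the factor $m^\eta$ in its second part can be removed under Gap-ETH; a linear-size version of (R2) would suffice. Finally, the constants in Theorem~\ref{thm:upper} are far too large for practical use, and it would be interesting to find a simpler or deterministic algorithm with the same exponent.

\appendix
\section*{APPENDIX}
\subsection*{Proof of Theorem~\ref{thm:example}}

Let $a$ have $k/4$ entries equal to $\sqrt{(4/k)(1-k/(8s))}$ and $2s$ further entries equal to $\sqrt k/(4s)$. Then $\|a\|=1$, $\|a\|_1\le\sqrt k$ and $\|a\|_\infty\le2/\sqrt k$. Let $b$ equal $1/\sqrt k$ on $k$ other coordinates, and put
\[
A=\frac{\sqrt k}2\left(aa^T+\Big(1-\frac k{32s}\Big)bb^T\right).
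\]
This matrix is admissible. Its top eigenvalue is simple, and the eigenvector $a$ is feasible for~(\ref{eqn:relax}), so $\tilde x=\pm a$. The vector $b$ shows that $\cZ_k(A)\ge\frac{\sqrt k}2(1-\frac k{32s})$.

An $s$-sparse $y$ supported inside the support of $a$ omits at least $s$ of the entries equal to $\sqrt k/(4s)$. If $\|y\|\le1$, Cauchy--Schwarz gives $y^TAy\le\frac{\sqrt k}2(1-\frac k{16s})$. The two bounds differ by $k^{3/2}/(64s)$.\qed

\end{document}
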